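# A SHORT PROOF OF THE DERIVATIVE FORMULAE FOR MODIFIED OUTPUT LEAST-SQUARES WITH NONLINEAR PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified output least-squares (MOLS) functional measures data misfit in the energy norm of a symmetric, bounded, uniformly coercive variational problem. Jadamba, Khan, Kahler, and Sama computed its first and second directional derivatives when the coefficient is a nonlinear function of the unknown parameter and has the corresponding derivatives. We give a short, self-contained proof of their formulae. It rests on two one-line identities: the resolvent identity for the state, and an expression for the MOLS that is affine in the coefficient and the state. The proof applies in feasible directions, so the admissible set need not have interior points. We also give brief proofs of their existence and discretization theorems, for a continuous coefficient map and a compactly embedded regularization space.

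*Mathematics Subject Classification.* 35R30, 49N45, 65J22.

*Key words and phrases.* Parameter identification, modified output least-squares, directional derivatives, compliance.

## 1. Introduction

The material properties in an elliptic model often have to be inferred from an observed state. A standard example is the boundary value problem

$$-\nabla\cdot(\sigma(a)\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where the law $\sigma$ is known and the parameter $a$ is to be recovered from a measurement $z$ of $u$. Even for $\sigma(a)=a$, the misfit $\|u(a)-z\|^2$ in a fixed norm need not be convex. Knowles [7, 8] obtained a convex functional in that case by using the energy norm of the equation. Gockenbach and Khan [3] developed this idea for abstract variational problems, and noncoercive problems are treated in [2]. A general study of parameter-to-solution maps is given in [5].

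We use the framework of Jadamba, Khan, Kahler, and Sama [6]. Throughout, $A$ is a nonempty convex subset of a real Banach space $B$, $V$ is a real Hilbert space, $m\in V^*$, and $z\in V$. The form $T:B\times V\times V\to\mathbb R$ is trilinear and symmetric in its last two arguments. For some $\alpha,\beta>0$ and all $v,w\in V$, it satisfies

$$|T(q,w,v)|\le\beta\|q\|_B\|w\|_V\|v\|_V\quad(q\in B),\qquad T(q,v,v)\ge\alpha\|v\|_V^2\quad(q\in A). \tag{1.2}$$

Given a map $\sigma:A\to A$, the state $u(a)\in V$ and the MOLS functional are defined by

$$T(\sigma(a),u(a),v)=m(v)\quad\text{for all }v\in V, \tag{1.3}$$

$$J(a)=\tfrac12\,T(\sigma(a),u(a)-z,u(a)-z). \tag{1.4}$$

The main result of [6] is the computation of the directional derivatives of $u$ and $J$ (Theorems 2.3, 2.4, and 2.6 there). It culminates in the formula

$$J''(a;h,k)=-\tfrac12T(\sigma''(a;h,k),u(a)+z,u(a)-z)+T(\sigma(a),u'(a;h),u'(a;k)),$$

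valid when $\sigma$ is twice directionally differentiable. This hypothesis is implicit in [6, Theorem 2.6] and cannot be dropped (Remark 2.5).

The proof in [6] takes several pages. After a Lipschitz estimate for $u$, it uses two separate remainder estimates to obtain directional and Fréchet differentiability of $u$. It then splits the difference quotients of $J$ and $J'$ over all three arguments of $T$.

Our purpose is to give a simpler proof. Although (1.4) is cubic in the pair $(\sigma(a),u(a))$, the state equation turns it into an affine expression:

$$2J(a)=m(u(a))+T(\sigma(a),z,z)-2m(z).$$

Hence $J'$ follows from $u'$ by linearity. Continuity and both kinds of differentiability of $u$ are read off from a single exact identity, and one application of the product rule gives $J''$. The only theorem needed is the Riesz representation theorem.

The ingredients are classical, and our contribution is the reduction of the whole argument to them. The closest earlier work is that of Knowles [7], summarized in [9, Theorem 1], on scalar equations with linearly appearing coefficients. In our notation, he has the expansion

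$$2J(a)=T(a,z,z)-T(a,u(a),u(a))+2m(u(a)-z)$$

and an exact formula for $J(b)-J(a)$. Our affine expression is this expansion with its cubic term eliminated, after which no difference formula for $J$ is needed. The quantity $m(u(a))$ is the compliance of structural optimization, and we evaluate its derivative by the usual self-adjointness argument (see [1]).

Another short route uses the smoothness of operator inversion, as Harrach [4, Lemma 2] does for the compliance in finite dimensions. In the present setting, that route requires the twofold differentiability of inversion on an open set of operators, followed by first- and second-order chain rules for directional derivatives. Our proof needs neither these results nor a second derivative of $u$.

Section 2 contains the complete proof. Section 3 recovers the two remaining theorems of [6], on solvability and discretization, under the continuity, compactness, and approximation assumptions used there.

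## 2. Derivative formulae

For a map $f$ from $A$ to a normed space, a point $a\in A$, and directions $h,k\in B$, write

$$f'(a;h)=\lim_{t\downarrow0}\frac{f(a+th)-f(a)}{t},\qquad f''(a;h,k)=\lim_{t\downarrow0}\frac{f'(a+tk;h)-f'(a;h)}{t}.$$

The limits are taken in norm. When we say that one exists, we mean in particular that its quotient is defined for all small $t>0$. No linearity in the directions is assumed.

By (1.2), each $T(\sigma(a),\cdot,\cdot)$ is an equivalent inner product on $V$. In this inner product, every $\ell\in V^*$ has a unique Riesz representative, whose $V$-norm is at most $\|\ell\|_{V^*}/\alpha$. Thus $u$ is well defined and bounded on $A$ by $\|m\|_{V^*}/\alpha$. For the same reason, the equation

$$T(\sigma(a),R_a(q,w),v)=-T(q,w,v)\quad\text{for all }v\in V \tag{2.1}$$

defines a bilinear map $R_a:B\times V\to V$ of norm at most $\beta/\alpha$.

We begin with the resolvent identity and the affine expression for $J$.

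**Lemma 2.1.** *For all $a,b\in A$,*

$$u(b)-u(a)=R_a\big(\sigma(b)-\sigma(a),u(b)\big), \tag{2.2}$$

$$2J(b)=m(u(b))+T(\sigma(b),z,z)-2m(z). \tag{2.3}$$

*In particular, $u(b)\to u(a)$ whenever $\sigma(b)\to\sigma(a)$.*

*Proof.* Equation (1.3) at $a$ and at $b$ gives

$$T(\sigma(a),u(b)-u(a),v)=T(\sigma(a),u(b),v)-m(v)=-T(\sigma(b)-\sigma(a),u(b),v),$$

which is (2.2). For (2.3), expand (1.4) at $b$ and use (1.3) with $v=u(b)$ and $v=z$. The last assertion follows from (2.2) because $u$ is bounded. ∎

The first identity yields the derivative of the state.

**Theorem 2.2.** *Let $a\in A$ and $h\in B$. If $\sigma'(a;h)$ exists, then $u'(a;h)$ exists and is the unique solution of*

$$T(\sigma(a),u'(a;h),v)=-T(\sigma'(a;h),u(a),v)\quad\text{for all }v\in V. \tag{2.4}$$

*If $\sigma$ is Fréchet differentiable at an interior point $a$ of $A$, then so is $u$.*

*Proof.* By Lemma 2.1, as $t\downarrow0$,

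$$\frac{u(a+th)-u(a)}{t}=R_a\Big(\frac{\sigma(a+th)-\sigma(a)}{t},\,u(a+th)\Big)\longrightarrow R_a\big(\sigma'(a;h),u(a)\big).$$

By (2.1), this limit is the unique solution of (2.4). In the Fréchet case, the same lemma gives, as $h\to0$,

$$u(a+h)-u(a)=R_a\big(D\sigma(a)h+o(\|h\|_B),\,u(a)+o(1)\big)=R_a\big(D\sigma(a)h,u(a)\big)+o(\|h\|_B).\qquad∎$$

The second identity yields the derivative of the MOLS.

**Theorem 2.3.** *Let $a\in A$ and $h\in B$. If $\sigma'(a;h)$ exists, then $J'(a;h)$ exists and*

$$J'(a;h)=-\tfrac12\,T(\sigma'(a;h),u(a)+z,u(a)-z). \tag{2.5}$$

*Proof.* Since $m$ and $T(\cdot,z,z)$ are bounded and linear, (2.3) and Theorem 2.2 give

$$2J'(a;h)=m(u'(a;h))+T(\sigma'(a;h),z,z).$$

By (1.3), symmetry, and (2.4) with $v=u(a)$,

$$m(u'(a;h))=T(\sigma(a),u'(a;h),u(a))=-T(\sigma'(a;h),u(a),u(a)).$$

Therefore

$$2J'(a;h)=T(\sigma'(a;h),z,z)-T(\sigma'(a;h),u(a),u(a)), \tag{2.6}$$

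and factoring this difference of squares gives (2.5). ∎

The last step uses the product rule for $T$ along curves $q_t,v_t,w_t$ that have right derivatives at $t=0$. As usual, this rule follows on dividing

$$T(q_t,v_t,w_t)-T(q_0,v_0,w_0)=T(q_t-q_0,v_t,w_t)+T(q_0,v_t-v_0,w_t)+T(q_0,v_0,w_t-w_0)$$

by $t$ and letting $t\downarrow0$.

**Theorem 2.4.** *Let $a\in A$ and $h,k\in B$. If $\sigma'(a;k)$ and $\sigma''(a;h,k)$ exist, then $J''(a;h,k)$ exists and*

$$J''(a;h,k)=-\tfrac12\,T(\sigma''(a;h,k),u(a)+z,u(a)-z)+T(\sigma(a),u'(a;h),u'(a;k)). \tag{2.7}$$

*Proof.* For small $t\ge0$, the derivative $\sigma'(a+tk;h)$ exists, so (2.6) holds at $a+tk$. Take its right derivative at $t=0$, using Theorem 2.2 in the direction $k$:

$$2J''(a;h,k)=T(\sigma''(a;h,k),z,z)-T(\sigma''(a;h,k),u(a),u(a))-2T(\sigma'(a;h),u(a),u'(a;k)).$$

Factor the first two terms as before, and apply (2.4) with $v=u'(a;k)$ to the third. ∎

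**Remark 2.5.** At an interior point of $A$ every direction is feasible, so Theorems 2.2–2.4 contain [6, Theorems 2.3, 2.4, and 2.6]. The last of those results uses $\sigma''$ in its formula without listing its existence as a hypothesis. To see that the hypothesis cannot be dropped, take

$$B=V=\mathbb R,\quad A=[1,3],\quad T(q,w,v)=qwv,\quad m=0,\quad z=1,\quad \sigma(a)=1+|a-2|^{3/2}.$$

Then $\sigma$ is continuously differentiable and $J=\sigma/2$, but $J''(2;1,1)$ does not exist.

**Remark 2.6.** When $\sigma''(a;h,h)$ exists, (2.7) and (1.2) give

$$J''(a;h,h)\ge\alpha\|u'(a;h)\|_V^2-\tfrac12T(\sigma''(a;h,h),u(a)+z,u(a)-z).$$

This yields the positivity criterion of [6, Remark 2.7]. For affine $\sigma$ the last term vanishes, and we recover the inequality behind the convexity theorem of [3].

## 3. Solvability and finite dimensional approximation

In this section, $H$ is a Hilbert space compactly embedded in $B$, the set $A$ is a closed convex subset of $H$, and $\sigma$ is continuous on $A$ in the norm of $B$. For $\kappa>0$, set

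$$J_\kappa(a)=J(a)+\kappa\|a\|_H^2.$$

The following is [6, Theorem 2.2].

**Theorem 3.1.** *Under these assumptions, $J_\kappa$ attains its minimum on $A$.*

*Proof.* Since $J\ge0$, a minimizing sequence is bounded in $H$. A subsequence converges weakly in $H$, and hence strongly in $B$, to some $\bar a\in A$. Along this subsequence, $J$ tends to $J(\bar a)$ by Lemma 2.1. The norm of $H$ is weakly lower semicontinuous, so $\bar a$ is a minimizer. ∎

Next, let $V_n\subset V$ and $B_n\subset B$ be finite dimensional subspaces with $A_n=A\cap B_n\ne\emptyset$. Define $u_n$, $J^n$, and $J^n_\kappa$ on $A$ as before, with $V_n$ replacing $V$ as the trial and test space in (1.3). The next result contains [6, Theorem 3.1].

**Theorem 3.2.** *Assume in addition that each $v\in V$ is the limit in $V$ of a sequence $v_n\in V_n$, and that each $b\in A$ is the limit in $H$ of a sequence $b_n\in A_n$. Then $J_\kappa^n$ has a minimizer $a_n^*$ on $A_n$. Every sequence of such minimizers has a subsequence converging strongly in $H$ to a minimizer of $J_\kappa$ on $A$.*

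*Proof.* Identity (2.2), applied in $V_n$, shows that $u_n$, and hence $J^n$, is continuous in the norm of $B$. The set $A_n$ is convex and closed in $H$, so the proof of Theorem 3.1 provides $a_n^*$.

We claim that

$$a_n,a\in A,\quad \|a_n-a\|_B\to0\quad\Longrightarrow\quad J^n(a_n)\to J(a). \tag{3.1}$$

As in Céa's lemma, choose $v_n\in V_n$ with $v_n\to u(a)$ and put $e_n=u_n(a_n)-v_n$. The discrete and continuous state equations give

$$\alpha\|e_n\|_V^2\le T(\sigma(a_n),e_n,e_n)=T(\sigma(a)-\sigma(a_n),u(a),e_n)+T(\sigma(a_n),u(a)-v_n,e_n).$$

The right-hand side is $o(1)\|e_n\|_V$. Thus $u_n(a_n)\to u(a)$, which proves (3.1).

For any $b\in A$, choose $b_n\in A_n$ with $b_n\to b$ in $H$. By minimality and (3.1),

$$\limsup_n J_\kappa^n(a_n^*)\le\lim_n J_\kappa^n(b_n)=J_\kappa(b).$$

In particular, $(a_n^*)$ is bounded in $H$. Pass to a subsequence converging weakly in $H$ and strongly in $B$ to some $a^*\in A$. Then $J^n(a_n^*)\to J(a^*)$ by (3.1), and so

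$$J_\kappa(a^*)\le\liminf_n J_\kappa^n(a_n^*)\le\limsup_n J_\kappa^n(a_n^*)\le J_\kappa(b)\quad\text{for all }b\in A.$$

Hence $a^*$ is a minimizer. Taking $b=a^*$ shows that $\|a_n^*\|_H\to\|a^*\|_H$, so the convergence is strong in $H$. ∎

## 4. Concluding remarks

The derivative formulae for the MOLS follow from the identities (2.2) and (2.3), and each requires derivatives of $\sigma$ only in the directions that occur in it. In particular, the assumption of [6] that $A$ has nonempty interior is unnecessary.

This matters when the formulae are combined with regularization. If $A\subset H$ has an interior point in $B$, then $H=B$ as vector spaces. The compact embedding is then an isomorphism by the open mapping theorem, which forces $B$ to be finite dimensional. Theorem 2.3 has no such restriction. For example, it shows that a minimizer $\bar a$ in Theorem 3.1 satisfies

$$-\tfrac12T\big(\sigma'(\bar a;b-\bar a),u(\bar a)+z,u(\bar a)-z\big)+2\kappa\langle\bar a,b-\bar a\rangle_H\ge0$$

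for every $b\in A$ such that $\sigma'(\bar a;b-\bar a)$ exists.
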